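# Prescribing the ranks at which low rank SDP relaxations of the max cut problem have spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the nonconvex problem obtained from the semidefinite programming (SDP) relaxation of max cut by writing the variable as the Gram matrix of $n$ unit vectors in $\mathbb R^r$. We call a rank $r\ge2$ *bad* if some point satisfies the first and second order necessary conditions without solving the SDP. We ask whether a rank that is not bad can be followed by one that is. We show that a set $R$ is the set of bad ranks of all cost matrices in some nonempty open set if and only if $r(r+3)/2\le n$ for every $r\in R$. Our instances have real weights, a unique SDP solution of rank one, and a nonglobal local minimizer at each bad rank. In particular, for infinitely many $n$ the Barvinok–Pataki rank can be the only bad rank. If the number of vertices is unrestricted, every finite set of ranks $r\ge 2$ occurs for a simple unweighted graph.

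**Keywords:** semidefinite programming - low-rank factorization - max cut problem - spurious local minima - overparametrization

## 1 Introduction

The standard SDP relaxation of the max cut problem on $n\ge2$ vertices is

$$\min\{\operatorname{trace}(QX):\ \operatorname{diag}(X)=e,\ X\succeq0\}.\tag{SDP}$$

Following Burer and Monteiro [5], large instances are solved by choosing an integer $r$ and applying a local method to

$$\min\Big\{q(v)=\sum_{i,j}q_{ij}v_i^Tv_j:\ v_i\in\mathbb R^r,\ \|v_i\|=1,\ i=1,\dots,n\Big\}.\tag{NLP$_r$}$$

By results of Barvinok [1] and Pataki [12], the two optimal values agree when $r\ge\widehat r=\max\{k:k(k+1)/2\le n\}$.

Grippo, Palagi and Piccialli [6] study the whole family of problems (NLP$_r$) attached to one matrix $Q$. Their Proposition 8, which refines a result of [5], links consecutive members of the family. A stationary point that does not solve (SDP) violates the second order conditions once a zero coordinate is appended. Thus raising the rank destroys every spurious local minimizer, and this is the basis of incremental rank methods [3, 7]. It leaves open whether raising the rank can create spurious minimizers where there were none. More generally, *for a fixed $Q$, what can the set of ranks with spurious points be?*

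The positive results in the literature have the form of thresholds. Boumal, Voroninski and Bandeira [4] exclude spurious points for almost every $Q$ when $r(r+1)/2>n$. Waldspurger and Waters [15] improve the condition to $r(r+3)/2>n$. Other thresholds depend on a condition number [13] or on the rank of a semidefinite cost matrix [16].

The negative results concern one rank at a time. For each $r$ with $r(r+3)/2\le n$, a set of cost matrices of positive measure has a unique SDP solution of rank one and a spurious point at rank $r$ [15]. For exceptional matrices, spurious local minimizers exist up to $r=n/2$ [11]. All these statements are compatible with the bad ranks always forming an initial interval. For a different problem, regularized low rank matrix recovery, McRae and Zhang [9] observe that overparametrization need not improve the landscape. We know of no such example for max cut.

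In this paper we determine all the sets of bad ranks that occur for a set of cost matrices of positive measure. The upper bound of [15] turns out to be the only restriction: below it, every rank can be made good or bad independently of the others. For example, with $n=9$ there is an open set of instances that have no spurious points at rank 2, a spurious local minimizer at rank $3=\widehat r$, and no spurious points at any higher rank.

As in [11, 15], our spurious minimizers are configurations that need one more dimension to escape. The new ingredient is a term that opens this trap when the dimension is *smaller*, together with an analysis of all second order points at all the other ranks.

Section 2 states the results. Section 3 gives a certificate for the set of bad ranks and proves that it is stable. In Section 4 we solve a model problem, and in Section 5 we obtain it as a limit of max cut problems. Section 6 deals with unweighted graphs.

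### 1.1 Notation and terminology

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\mathbb S^{p}$ for the unit sphere of $\mathbb R^{p+1}$, $e$ for the vector of ones and $e_i$ for the coordinate vectors. Norms are Euclidean or Frobenius. A feasible point $v$ is *constant* if all the $v_i$ are equal. We set $d_{ij}=\|v_i-v_j\|^2$.

A point $x$ of a manifold is a *second order point* of a smooth function $f$ if $(f\circ\gamma)'(0)=0$ and $(f\circ\gamma)''(0)\ge0$ for all smooth curves with $\gamma(0)=x$. It suffices to check geodesics. For (NLP$_r$) these are the usual necessary conditions [6, Propositions 2 and 3]. We use three elementary facts.

* **(F1)** If $\Phi$ is smooth and $\Phi(x)$ is a second order point of $f$, then $x$ is a second order point of $f\circ\Phi$.
* **(F2)** If $f_l\to f$ locally in $C^2$, then limits of second order points of the $f_l$ are second order points of $f$.
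* **(F3)** If $r\ge2$ and $x$ is a second order point of $x\mapsto-h^Tx$ on $\mathbb S^{r-1}$, then $h=\|h\|x$.

On the feasible set, $q$ is affine in each $v_i$ separately, so (F3) applies to each vector.

## 2 Bad ranks of low rank relaxations

The diagonal of $Q$ only adds a constant to $q$. Hence every $Q\in\mathcal S^n$ describes a max cut problem with real edge weights. We say that $v$ *solves* (SDP) if its Gram matrix does.

**Definition 1** *A second order point of* (NLP$_r$) *is spurious if it does not solve* (SDP). *The set $B(Q)$ of bad ranks consists of the integers $r\ge2$ for which* (NLP$_r$) *has a spurious second order point.*

We exclude $r=1$ because the feasible set is then discrete. The next two results are known.

**Proposition 1 ([5, 6, 7])** *A second order point whose vectors do not span $\mathbb R^r$ solves* (SDP). *In particular $B(Q)\subseteq\{2,\dots,n\}$.*

**Proposition 2 ([15, Corollary 1])** *If $r(r+3)/2>n$, then $r\notin B(Q)$ for almost every $Q\in\mathcal S^n$.*

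Define

$$\widetilde r=\max\{k:k(k+3)/2\le n\}=\Big\lfloor\frac{\sqrt{8n+9}-3}{2}\Big\rfloor .$$

We can now state the main results.

**Theorem 1** *Let $n\ge2$ and $R\subseteq\{2,3,\dots\}$.*

(a) *If $R\subseteq\{2,\dots,\widetilde r\}$, there is a nonempty open set of matrices $Q\in\mathcal S^n$ for which:*

 (i) (SDP) *has a unique solution, and this solution has rank one;*

 (ii) *for every $r\in R$,* (NLP$_r$) *has a local minimizer that is not global;*

 (iii) *for every $r\ge2$ with $r\notin R$, all second order points of* (NLP$_r$) *solve* (SDP).

*In particular, $B(Q)=R$ on this set.*

(b) *Otherwise, $\{Q\in\mathcal S^n:B(Q)=R\}$ has measure zero.*

Part (b) is immediate from Proposition 2. If $n=k(k+3)/2$ with $k\ge2$, then $\widetilde r=\widehat r=k$, so part (a) gives an open set of instances with $B(Q)=\{\widehat r\}$.

The weights in Theorem 1 may have either sign. With more vertices, weights can be avoided altogether.

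**Theorem 2** *For every finite $R\subseteq\{2,3,\dots\}$ there is a connected simple graph whose adjacency matrix $Q$ satisfies* (i)–(iii).

## 3 Optimality conditions and barriers

Put $c_{ij}=-q_{ij}$ and $L=Q-\operatorname{Diag}(Qe)$. If $X$ is the Gram matrix of a feasible point $v$, then

$$f(v):=q(v)-e^TQe=\operatorname{trace}(LX)=\sum_{i<j}c_{ij}d_{ij}.\tag{1}$$

We call $Q$, or $f$, *regular* if $L\succeq0$ and $\ker L=\mathbb Re$. In that case $ee^T$ is the unique solution of (SDP), and the global minimizers of (NLP$_r$) are the constant points.

We say that $Q$ has a *barrier* at rank $r$ if there are two vertices $a,b$ and a feasible point $\bar v$ of (NLP$_r$) with

$$\bar v_a^T\bar v_b<0,\qquad q(\bar v)<\min\{q(v):\ v\text{ feasible},\ v_a^Tv_b=0\}.\tag{2}$$

Under (2), a minimizer of $q$ on the compact set $\{v_a^Tv_b\le0\}$ has $v_a^Tv_b<0$. It is therefore a nonconstant local minimizer of (NLP$_r$).

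**Definition 2** *The matrix $Q$, or the form $f$, realizes $R$ if it is regular, it has a barrier at each $r\in R$, and at each rank $r\ge2$ outside $R$ all its second order points are constant.*

A matrix that realizes $R$ satisfies (i)–(iii). To show that the notion is stable, we first exclude stationary points near the optimum. The test direction is a customary one in this subject (see for instance [10]).

**Proposition 3** *Let $\eta>0$, and suppose that $f(v)>\eta\sum_{i<j}|c_{ij}|d_{ij}$ for all nonconstant $v$. If $v$ is stationary and $v_i^Tv_1\ge1-\eta$ for all $i$, then $v$ is constant.*

**Proof.** Put $x_i=v_i^Tv_1$. In the tangent direction $\dot v_i=v_1-x_iv_i$ we have $\dot d_{ij}=-(x_i+x_j)d_{ij}$. Stationarity gives $\sum c_{ij}(x_i+x_j)d_{ij}=0$. Hence

$$f(v)=\sum_{i<j}c_{ij}\Big(1-\frac{x_i+x_j}2\Big)d_{ij}\le\eta\sum_{i<j}|c_{ij}|d_{ij},$$

and $v$ is constant. □

**Proposition 4** *The set of matrices in $\mathcal S^n$ that realize a given finite set $R$ is open.*

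**Proof.** Let $Q$ realize $R$. Regularity and the finitely many inequalities (2) persist near $Q$. For a regular matrix we have $f\ge n^{-1}\lambda_2(L)\sum_{i<j}d_{ij}$, where $\lambda_2$ is the second smallest eigenvalue. So Proposition 3 holds with a single $\eta>0$ in a neighborhood of $Q$.

Suppose that $Q_l\to Q$ and that $Q_l$ has a nonconstant second order point $v^l$ at a rank $r_l\ge2$ outside $R$. By Proposition 1, $r_l\le n$ for large $l$. Along a subsequence, $r_l$ is fixed and $v^l$ converges. By (F2) the limit is constant. Then Proposition 3 shows that $v^l$ is constant for large $l$, a contradiction. □

## 4 A model problem

Fix a finite set $R\subseteq\{2,3,\dots\}$. Let $k=\max R$, with $k=1$ if $R$ is empty, and let $m=k-1$. Set

$$\tau=\frac1{200},\qquad\delta=\frac{\tau^{m+1}}{m+1},\qquad
\nu_j=\begin{cases}\tau^j/50&\text{if } j+1\in R,\\ \tau^{j+1}/50&\text{if } j+1\notin R,\end{cases}\qquad j=1,\dots,m.$$

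In this section and the next, $i$ and $j$ range over $1,\dots,m$. Note that

$$\Omega:=\sum_{i<j}\tau^j\le\frac{\tau^2}{(1-\tau)^2}<10^{-4},\qquad\nu_j\le10^{-4},\qquad\delta\le\frac1{200}.\tag{3}$$

Let $p\ge1$; this dimension will correspond to the rank $r=p+1$. The variables are $w_1,\dots,w_m\in\mathbb R^p$ and a point $y\in\mathbb S^p$. We write

$$y=(1-2t,\ s),\qquad t\in[0,1],\quad s\in\mathbb R^p,\quad\|s\|^2=4t(1-t).$$

The model function is $G=G_1+G_2+G_3+G_4$, where

$$G_1=\sum_{i<j}\tau^j(w_i^Tw_j)^2,\qquad G_2=\sum_j\nu_j(w_j^Ts)^2,$$

$$G_3=\sum_j(\|w_j\|^2-t)^2,\qquad G_4=\delta\Big(t+\sum_j\|w_j\|^2\Big).$$

Its unique global minimizer is the point $o$ given by $w=0$, $t=0$.

The terms have the following roles. To travel from $t=1$ to $t=0$, the point $y$ must cross the equator. The term $G_2$ resists this when the $w_j$ span $\mathbb R^p$. The term $G_1$ is a weighted frame potential [2], which is positive when the $w_j$ have no room to be orthogonal. Since $G_3$ ties their lengths to $t$, the term $G_1$ then pushes $t$ down. The weight $\nu_p$ decides which effect prevails in dimension $p$.

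**Proposition 5** *If $p+1\notin R$, then $o$ is the only second order point of $G$.*

**Proof.** Let $(w,y)\ne o$ be a second order point, so that $G_4>0$. Let $\lambda\ge0$ be the smallest eigenvalue of the $p\times p$ matrix $H=\sum_j\nu_jw_jw_j^T$.

*Step 1.* We claim that

$$2G_1+2G_3+G_4\le4t(3t-2)\lambda.\tag{4}$$

We can write $s=2\sqrt{t(1-t)}\,\xi$ with $\|\xi\|=1$ and $\xi^TH\xi=\lambda$. This is clear if $s=0$ or $p=1$. Otherwise $s/\|s\|$ is a second order point of the Rayleigh quotient of $H$, and hence an eigenvector for $\lambda$.

Keep $\xi$ fixed and replace $(w,t)$ by $(\sqrt\sigma\,w,\sigma t)$. The value of $G$ becomes

$$g(\sigma)=\sigma^2(G_1+G_3)+\sigma G_4+4\sigma^2t(1-\sigma t)\lambda,$$

and (4) says that $g'(1)\le0$. If $t<1$, the curve is smooth near $\sigma=1$, so $g'(1)=0$. If $t=1$, consider the smooth curve

$$\theta\mapsto\big(\cos\theta\;w,\ (-\cos2\theta,\ \sin2\theta\;\xi)\big).$$

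Along it $G$ equals $g(\cos^2\theta)$, whose second derivative at $0$ is $-2g'(1)$. This must be nonnegative, and (4) is proved.

Since $G_4>0$, inequality (4) yields

$$t>2/3,\qquad\lambda>0,\qquad G_1<2\lambda.\tag{5}$$

From $\lambda>0$ we get $p\le m$. Then $m+1\in R$, so in fact $p<m$.

*Step 2.* We claim that $1/2\le\|w_j\|^2\le1$ for all $j$. Let $\xi_j$ be a unit vector with $w_j\in\mathbb R\xi_j$. If $w_j$ is replaced by $\rho\,\xi_j$, then up to a constant $G$ becomes

$$(\rho^2-t)^2+\beta_j\rho^2,\qquad\beta_j=\delta+\nu_j(\xi_j^Ts)^2+\sum_{i\ne j}\tau^{\max(i,j)}(\xi_j^Tw_i)^2.$$

By stationarity, either $w_j=0$ or $\|w_j\|^2=t-\beta_j/2$. So all the $w_j$ have norm at most $1$, and (3) gives $\beta_j<1/3$. The case $w_j=0$ is impossible, because the second derivative at $\rho=0$ is $2\beta_j-4t<0$. The claim now follows from $t>2/3$.

*Step 3.* Test $H$ on a unit vector orthogonal to $w_1,\dots,w_{p-1}$. Since $p+1\notin R$, we obtain

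$$\lambda\le\sum_{j\ge p}\nu_j\le\frac1{50}\Big(\tau^{p+1}+\sum_{j\ge p+1}\tau^j\Big)\le\frac3{50}\tau^{p+1}.$$

On the other hand, the Gram matrix of $w_1,\dots,w_{p+1}$ is singular and its diagonal entries are at least $1/2$. Its off-diagonal part therefore has spectral norm, and hence Frobenius norm, at least $1/2$. Thus

$$G_1\ge\tau^{p+1}\sum_{i<j\le p+1}(w_i^Tw_j)^2\ge\frac18\tau^{p+1}>2\lambda,$$

which contradicts (5). □

**Proposition 6** *Let $p+1\in R$, and put $\bar w_j=e_{\min(j,p)}$ and $\bar y=(-1,0)$. Then $G(\bar w,\bar y)<0.006\,\tau^p$, whereas $G(w,y)>0.009\,\tau^p$ whenever $t=1/2$.*

**Proof.** Here $p\le m$. At $(\bar w,\bar y)$ we have $G_2=G_3=0$, and

$$G=\sum_{j=p+1}^m(j-p)\tau^j+\tau^{m+1}\le\frac{\tau^{p+1}}{(1-\tau)^2}<0.006\,\tau^p.$$

Now let $t=1/2$, so that $\|s\|=1$. Let $W$ be the square matrix with rows $w_1^T,\dots,w_p^T$. Let $\mu$ be the smallest eigenvalue of $WW^T$, which is also that of $W^TW$. Then

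$$G_1+G_3\ge\frac{\tau^p}2\Big\|WW^T-\frac12I\Big\|^2\ge\frac{\tau^p}2\Big(\mu-\frac12\Big)^2.$$

Since $p+1\in R$, we have $\nu_j\ge\tau^p/50$ for all $j\le p$. Hence $G_2\ge\tau^p\|Ws\|^2/50\ge\tau^p\mu/50$. Finally, the minimum over $\mu$ of $\frac12(\mu-\frac12)^2+\mu/50$ is $0.0098$. □

## 5 Instances with prescribed bad ranks

Let $n\ge k(k+3)/2$ and $0<\varepsilon\le1/10$. We use $m+2$ *base* vertices $0,1,\dots,m,*$, and we put

$$u_j=v_j-v_0,\qquad u_*=v_*-v_0.$$

Every other vertex $\alpha$ is *auxiliary*. It has a weight $\kappa_\alpha>0$ and a target $b_\alpha$, which is an affine combination of base vectors.

| type | one vertex for each | target $b_\alpha$ | weight $\kappa_\alpha$ |
|---|---|---|---|
| I | pair $i<j$ | $v_0+u_i+u_j$ | $\tau^j\varepsilon^{-4}$ |
| II | index $j$ | $v_*+u_j$ | $\nu_j\varepsilon^{-2}$ |
| III | index $j$ | $v_0-u_j+\frac12\varepsilon^2u_*$ | $\varepsilon^{-4}$ |

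This accounts for $m+2+\binom m2+2m=k(k+3)/2$ vertices. Any remaining vertex has target $v_0$ and weight $1$. Let $Q_\varepsilon\in\mathcal S^n$ be the matrix of the quadratic form

$$q_\varepsilon(v)=\sum_\alpha\kappa_\alpha\|v_\alpha-b_\alpha\|^2+\delta\Big(\frac14\|u_*\|^2+\varepsilon^{-2}\sum_j\|u_j\|^2\Big).\tag{6}$$

This matrix does not depend on $r$. The form is a sum of squares that vanishes exactly when all the vectors are equal, so $Q_\varepsilon$ is regular.

At feasible points we have $2v_0^Tu_j=-\|u_j\|^2$, and therefore

$$\|v_0+u_i+u_j\|^2=1+2u_i^Tu_j,\qquad\|v_0-u_j\|^2=1+2\|u_j\|^2.\tag{7}$$

We first confine all second order points to a region where the model will apply.

**Proposition 7** *Let $r\ge2$ and let $v$ be a second order point of $q_\varepsilon$. Then $b_\alpha=\|b_\alpha\|v_\alpha$ for all $\alpha$, and $\|u_j\|<4\varepsilon$ for all $j$.*

**Proof.** The first assertion is (F3). It implies that $v_\alpha$ is a unit vector nearest to $b_\alpha$.

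Each term of (6) that contains $v_j$ is a positive multiple of $\|v_j-g\|^2$, with $g$ independent of $v_j$. The vectors $g$ are the following.

* For types I and II, $g=v_\alpha-u_i$ and $g=v_\alpha-u_*$ respectively, where $i$ is the other index of the pair. In both cases $g^Tv_0\ge-1$.
* For type III, $g=2v_0-v_\alpha+\frac12\varepsilon^2u_*$, so $g^Tv_0\ge1-\varepsilon^2$.
* For the last term of (6), $g=v_0$.

The weighted sum $h$ of these vectors satisfies $\varepsilon^4h^Tv_0\ge1-\varepsilon^2-\Omega-\nu_j\varepsilon^2>0$. By (F3), $v_j=h/\|h\|$. Hence $v_j^Tv_0>0$, that is, $\|u_j\|^2<2$.

Choose $j$ so that $\rho=\|u_j\|$ is largest, and suppose that $\rho\ge4\varepsilon$. Move $v_j$ alone, in the tangent direction $\zeta=(v_0^Tv_j)v_j-v_0$. We have

$$-v_0^T\zeta=\|\zeta\|^2=\rho^2-\rho^4/4\in[\rho^2/2,\ \rho^2].$$

An auxiliary term containing $v_j$ contributes $\kappa_\alpha(\|b_\alpha\|-1)\,v_\alpha^T\dot b_\alpha$ to $\frac12\dot q_\varepsilon$, where $\dot b_\alpha=\pm\zeta$. We estimate these contributions.

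*Type III.* Here $b_\alpha$ is within $\varepsilon^2$ of $v_0-u_j=2v_0-v_j$, and $\dot b_\alpha=-\zeta$. By (7), $\|b_\alpha\|\le3$ and

$$\|b_\alpha\|-1\ge\sqrt{1+2\rho^2}-1-\varepsilon^2\ge0.6\rho^2-\varepsilon^2\ge\rho^2/2.$$

Moreover $-b_\alpha^T\zeta\ge2\|\zeta\|^2-\varepsilon^2\rho\ge3\rho^2/4$, so $v_\alpha^T\dot b_\alpha\ge\rho^2/4$. The contribution is at least $\varepsilon^{-4}\rho^4/8$.

*Type I.* By (7), $|\,\|b_\alpha\|-1|\le|\,\|b_\alpha\|^2-1|\le2\rho^2$. Since $\|b_\alpha-v_j\|=\|u_i\|\le\rho$, the nearest point property gives $\|v_\alpha-v_j\|\le2\rho$. Hence $|v_\alpha^T\zeta|=|(v_\alpha-v_j)^T\zeta|\le2\rho^2$. Together, these terms contribute at most $4\Omega\,\varepsilon^{-4}\rho^4$ in absolute value.

*Type II.* Both $|\,\|b_\alpha\|-1|$ and $|v_\alpha^T\zeta|$ are at most $\rho$. The contribution is at most $\nu_j\varepsilon^{-2}\rho^2\le\nu_j\varepsilon^{-4}\rho^4$ in absolute value.

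The last term of (6) contributes $\delta\varepsilon^{-2}\|\zeta\|^2\ge0$. By (3) the total is positive, which contradicts stationarity. □

Now fix $r=p+1\ge2$. For $\|w_j\|<5$ and $y\in\mathbb S^p$, define a feasible point $v=\Phi_\varepsilon(w,y)$ by

$$v_0=(1,0),\qquad v_j=\Big(\sqrt{1-\varepsilon^2\|w_j\|^2},\ \varepsilon w_j\Big),\qquad v_*=y,\qquad v_\alpha=\frac{b_\alpha}{\|b_\alpha\|}.\tag{8}$$

**Proposition 8** *For small $\varepsilon$ the map $\Phi_\varepsilon$ is well defined and smooth. As $\varepsilon\to0$, the function $G^\varepsilon=q_\varepsilon\circ\Phi_\varepsilon$ converges to $G$ in $C^2$ on compact subsets of its domain.*

**Proof.** The vector

$$\tilde u_j=\frac{u_j}\varepsilon=\Big(\frac{-\varepsilon\|w_j\|^2}{1+\sqrt{1-\varepsilon^2\|w_j\|^2}},\ w_j\Big)$$

is smooth in $(\varepsilon,w)$, also at $\varepsilon=0$, where it equals $(0,w_j)$. Using (7), $v_0^Tu_*=-2t$ and $\|u_*\|^2=4t$, we find

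$$\|b_\alpha\|^2-1=\begin{cases}
2\varepsilon^2\,\tilde u_i^T\tilde u_j&\text{(type I)},\\
\varepsilon\,\big(2y^T\tilde u_j+\varepsilon\|\tilde u_j\|^2\big)&\text{(type II)},\\
\varepsilon^2\big(2\|\tilde u_j\|^2-2t-\varepsilon\,\tilde u_j^Tu_*+\varepsilon^2t\big)&\text{(type III)}.
\end{cases}$$

In particular $\|b_\alpha\|\to1$ uniformly, so (8) makes sense for small $\varepsilon$. Moreover

$$G^\varepsilon=\sum_\alpha\kappa_\alpha\frac{(\|b_\alpha\|^2-1)^2}{(\|b_\alpha\|+1)^2}+\delta\Big(t+\sum_j\|\tilde u_j\|^2\Big),$$

where the vertices with target $v_0$ contribute zero. The negative powers of $\varepsilon$ in $\kappa_\alpha$ cancel, so this expression is jointly smooth in $(\varepsilon,w,y)$ up to $\varepsilon=0$. At $\varepsilon=0$, types I, II and III give $G_1$, $G_2$ and $G_3$, and the last term gives $G_4$. □

**Proposition 9** *For all sufficiently small $\varepsilon$, the matrix $Q_\varepsilon$ realizes $R$.*

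**Proof.** By Proposition 1, only the ranks $2\le r\le n$ need attention. So we may fix $r=p+1$.

*Let $r\notin R$.* Suppose that nonconstant second order points exist along a sequence $\varepsilon\to0$. By Proposition 7, after a common rotation of the vectors they have the form $\Phi_\varepsilon(x^\varepsilon)$, with all $\|w_j\|\le4$. By (F1), (F2) and Propositions 5 and 8, we have $x^\varepsilon\to o$.

In the local coordinates $(w,s)$ at $o$,

$$G=\delta\Big(\frac14\|s\|^2+\sum_j\|w_j\|^2\Big)+O(\|(w,s)\|^4).$$

Hence, for small $\varepsilon$, $G^\varepsilon$ is strictly convex on a fixed ball around $o$. The point $\Phi_\varepsilon(o)$ is constant, so $o$ minimizes $G^\varepsilon$ and is its only stationary point in this ball. Thus $x^\varepsilon=o$ for small $\varepsilon$, a contradiction.

*Let $r\in R$.* Put $\bar v=\Phi_\varepsilon(\bar w,\bar y)$. Then $\bar v_0^T\bar v_*=-1$. By Propositions 6 and 8, $q_\varepsilon(\bar v)<0.007\,\tau^p$ for small $\varepsilon$.

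Suppose that $v$ is feasible, $v_0^Tv_*=0$ and $q_\varepsilon(v)\le0.007\,\tau^p$. The terms of type III then give $\|b_\alpha\|\le1+\varepsilon^2$. By (7), $\sqrt{1+2\|u_j\|^2}\le1+2\varepsilon^2$, so $\|u_j\|\le2\varepsilon$. After a rotation, the base vectors are therefore as in (8), with $\|w_j\|\le2$ and $t=1/2$. For these base vectors, the auxiliary vectors in (8) minimize (6). So, for small $\varepsilon$,

$$q_\varepsilon(v)\ge G^\varepsilon(w,y)>0.008\,\tau^p,$$

again by Propositions 6 and 8. This contradiction proves (2). □

**Proof of Theorem 1(a).** The hypothesis on $R$ says that $n\ge k(k+3)/2$. By Propositions 9 and 4, the matrices that realize $R$ form a nonempty open subset of $\mathcal S^n$. □

## 6 Unweighted graphs

To remove the weights we replace each vertex by a tightly bound cluster. We work with forms of type (1).

Let $f$ be such a form on $n$ vertices. Let $T$ be a finite set of *terminals*, partitioned into nonempty classes $T_1,\dots,T_n$. Let $f_0$ be a form on $T$ that reduces to $f$ when the vectors within each class coincide. Write $\Delta$ for the sum of the $d_{ab}$ over pairs of terminals in the same class.

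For each integer $N\ge1$, enlarge the classes to disjoint *clusters* $C_i\supseteq T_i$. Let $h_N$ be a form with nonnegative coefficients whose support graph has the clusters as its connected components.

**Proposition 10** *Suppose that $f$ realizes $R$ and that, as $N\to\infty$:*

(a) *$h_N\ge K_N\Delta$ with $K_N\to\infty$;*

(b) *at second order points of $f_0+h_N$, the diameter of each set $\{v_a:a\in C_i\}$ tends to zero, uniformly over these points and over $r\ge2$.*

*Then $f_0+h_N$ realizes $R$ for all large $N$.*

**Proof.** Let $\Sigma$ be the sum of the $d_{ab}$ over all pairs of terminals. View the forms as quadratic forms in scalar variables, modulo constants. Then $f_0$ is positive definite on $\ker\Delta$. By Finsler's lemma, $f_0+K\Delta\ge\gamma\Sigma$ for some $K,\gamma>0$. By (a), for large $N$,

$$f_0+h_N\ge\gamma\Sigma+\tfrac12h_N.$$

This inequality extends to vectors coordinate by coordinate. It shows that $f_0+h_N$ is regular, and that Proposition 3 applies with an $\eta$ independent of $N$ and $r$.

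Next, take second order points $v^N$ at ranks $r_N\ge2$ outside $R$, along a sequence $N\to\infty$. Passing to a subsequence, we may assume that $r'=\min(r_N,|T|+1)$ is fixed. Since $R\subseteq\{2,\dots,n\}$, we have $r'\notin R$. After rotations and a further extraction, the terminal vectors lie in $\mathbb R^{r'}$ and converge. By (b), those in $T_i$ have a common limit $\hat v_i$.

Rotating each cluster $C_i$ by its own $O_i\in SO(r')\subseteq SO(r_N)$ leaves $h_N$ unchanged. By (F1) and (F2), the identity is therefore a second order point of

$$(O_1,\dots,O_n)\mapsto f(O_1\hat v_1,\dots,O_n\hat v_n).$$

Every geodesic through $\hat v$ is produced by such rotations. So $\hat v$ is a second order point of $f$, and it is constant. By (b) and Proposition 3, $v^N$ is constant for large $N$ in the subsequence. Hence nonconstant second order points at ranks outside $R$ exist for only finitely many $N$.

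Finally let $r\in R$, and take $a,b,\bar v$ as in (2). Copying $\bar v_i$ to the whole of $C_i$ gives a point of value $f(\bar v)$. Fix one terminal in $T_a$ and one in $T_b$. Suppose that, for infinitely many $N$, some point of value at most $f(\bar v)$ has orthogonal vectors at these two terminals. Since $f_0$ is bounded, (a) gives $\Delta\to0$ at these points. In the limit we obtain a feasible $\hat v$ with $\hat v_a^T\hat v_b=0$ and $f(\hat v)\le f(\bar v)$, contrary to (2). So the barrier persists for large $N$. □

**Proof of Theorem 2.** By Propositions 9 and 4 and scaling, some form with integer coefficients $c_{ij}$ realizes $R$. We apply Proposition 10 twice. Below, the implied constants are independent of $N$ and $r$.

*Step 1: arranging the signs.* Take $C_i=T_i=\{i,i'\}$ and $h_N=N\sum_id_{ii'}$. For $i<j$, place the coefficient $c_{ij}$ on the pair $\{i,j\}$ if it is negative, and on $\{i,j'\}$ if it is positive. This defines $f_0$. Condition (a) is clear. By (F3), $v_{i'}$ is the normalization of $Nv_i+O(1)$, which gives (b).

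Fix a large $N$, and set $x_i=1$ and $x_{i'}=-1$. We have obtained a form that realizes $R$ and whose integer coefficients satisfy

$$c_{ab}\,x_ax_b\le0\quad\text{for all }a\ne b.\tag{9}$$

*Step 2: removing multiplicities.* Start from this new form, and fix an odd $\ell\ge\max|c_{ab}|$. Replace each vertex $a$ by $\ell$ terminals of sign $x_a$. To define $f_0$, spread $c_{ab}$ over $|c_{ab}|$ distinct pairs of terminals, each with coefficient $\operatorname{sign}c_{ab}$. To each class add $N$ vertices of the opposite sign, each joined to all $\ell$ terminals with coefficient $1$. These edges define $h_N$. Property (9) is preserved, and (a) holds with $K_N=N/\ell$.

To check (b), consider one cluster at a second order point. Let $\sigma$ be the sum of its terminal vectors $v_1,\dots,v_\ell$, and let $\zeta$ be the sum of its added vectors $z_1,\dots,z_N$. Up to a constant, the cluster contributes $-2\sigma^T\zeta$ to $h_N$.

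If $\sigma\ne0$, then (F3) gives $z_l=\sigma/\|\sigma\|$ for all $l$. Each $v_a$ is then the normalization of $N\sigma/\|\sigma\|+O(1)$, so the diameter is $O(1/N)$.

It remains to exclude $\sigma=0$ for large $N$. Since $\ell$ is odd, every vertex of the polytope $\{\xi\in[-1,1]^\ell:\sum_a\xi_a=0\}$ has a zero coordinate. So $\|\xi\|^2\le\ell-1$ on this polytope. Applying this to $\xi_a=g^Tv_a$ for unit vectors $g$, we get

$$\sum_aP_a\succeq I,\qquad P_a=I-v_av_a^T.\tag{10}$$

Stationarity at the terminals gives $P_a\zeta=O(1)$, so $\zeta=O(1)$ by (10).

Choose $g\in\{e_1,e_2\}$ with $\sum_l(g^Tz_l)^2\le N/2$. Move each $z_l$ along the geodesic with velocity $g-(g^Tz_l)z_l$. Then $\|\dot\zeta\|\ge g^T\dot\zeta\ge N/2$. At the same time, move each $v_a$ along the geodesic with velocity $P_a\dot\zeta/\|\dot\zeta\|$. By (10), $\dot\sigma^T\dot\zeta\ge\|\dot\zeta\|$. Since $\sigma=0$, the second derivative of $f_0+h_N$ is

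$$-4\dot\sigma^T\dot\zeta-2\ddot\sigma^T\zeta+O(1)\le-2N+O(1).$$

This is negative for large $N$, and (b) is proved.

For large $N$ the resulting form realizes $R$, has coefficients in $\{0,\pm1\}$ and satisfies (9). Thus $c_{ab}=-A_{ab}x_ax_b$, where $A$ is the adjacency matrix of a simple graph. The graph is connected because the form is regular. Finally,

$$\sum_{a<b}c_{ab}d_{ab}=\text{const}+\sum_{a,b}A_{ab}\,(x_av_a)^T(x_bv_b).$$

The change of variables $v_a\mapsto x_av_a$ shows that $Q=A$ satisfies (i)–(iii), with SDP solution $xx^T$. □

We close with a consequence for randomly initialized descent.

**Corollary 1** *Let $R\subseteq\{2,3,\dots\}$ be finite and let $\beta>0$. There is a simple graph, not necessarily connected, with the following property. From a uniformly random feasible point, the Riemannian gradient flow for* (NLP$_r$) *converges to a solution of* (SDP) *with probability one if $r\ge2$ and $r\notin R$, and with probability at most $\beta$ if $r\in R$.*

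**Proof.** We use two standard facts on the gradient flow of a real analytic function on a compact analytic manifold. Every trajectory converges to a stationary point [8]. By the center-stable manifold theorem [14], the starting points whose limit has a negative Hessian eigenvalue form a null set. So, for the graph of Theorem 2, the flow succeeds almost surely at every rank $r\ge2$ outside $R$.

Let $r\in R$, and work before the change of signs. Consider the feasible points with $v_a^Tv_b<0$ whose value is below the minimum in (2). They form a nonempty open set that the flow cannot leave, and its closure contains no solution of (SDP). So the flow fails with some probability $\pi_r>0$.

On $M$ disjoint copies of the graph the flows are independent, and success requires success on every copy. It suffices to choose $M$ with $(1-\pi_r)^M\le\beta$ for all $r\in R$. □

Theorem 1 does not say which sets with an element above $\widetilde r$ occur for the exceptional matrices of a given order $n$, such as those of [11]. We leave that question open.
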